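# Limits of data-driven balancing with noisy frequency samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based balanced truncation (QuadBT) reproduces balanced truncation from exact transfer function samples as the quadrature is refined. We study the same limit for single-input, single-output systems when the samples carry independent additive errors of fixed standard deviation $\varepsilon$. For all convergent positive rules with disjoint left and right nodes, the computed counterpart of a Hankel singular value $\sigma$ is asymptotically at least $(\sigma+\sqrt{\sigma^2+\varepsilon^2})/2$. This bound is attained. In continuous time, the order-two model of some second-order system fails to converge to that system, unless the ratio of the two leading computed singular values diverges for every system. In discrete time, we construct rules for which the unmodified algorithm converges to balanced truncation at every noise level and every order with a singular value gap. These rules depend on neither the system nor the noise. With $N$ samples, their error is of order $N^{-1/2}$ up to logarithms.

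**Keywords:** balanced truncation, numerical quadrature, Loewner matrices, measurement noise, consistency.

**MSC:** 15A18, 41A20, 65D30, 93B11, 93B30.

## 1 Introduction

Model reduction replaces a large dynamical system by a small one with nearly the same response. Balanced truncation (BT) [10] does so by ranking states according to the Hankel singular values, and its classical form requires a realization. Gosea, Gugercin and Beattie [4] removed this requirement. When each Gramian is replaced by a quadrature sum, the matrices needed for BT become diagonally weighted Loewner matrices [8] of transfer function samples. The resulting method, QuadBT, has since been extended to other kinds of balancing and to symmetric derivative data [12, 13].

QuadBT is intended for measured as well as computed data, but its convergence analysis [4, Prop. 3.2] assumes exact samples. A quadrature sum averages independent errors. One may therefore hope that well-chosen nodes and weights remove the noise together with the quadrature error. The perturbation results for Loewner models in [2, 3, 15] do not decide this, because they concern a fixed set of samples.

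In this paper, we fix the noise level $\varepsilon$ and refine the rules. We consider scalar transfer functions, identically distributed additive errors, and positive rules with disjoint left and right nodes. There are three main results.

1. **No convergent rules recover the Hankel singular values.** Each value $\sigma$ is inflated to at least $(\sigma+\sqrt{\sigma^2+\varepsilon^2})/2$. One choice of rules attains this bound for all systems.
2. **In continuous time, this obstructs the reduced model.** For an explicit second-order system and small $\varepsilon$, either the leading computed singular value is grossly wrong or the order-two model has error at least a constant times $\varepsilon$.
3. **In discrete time, there is no such obstruction.** We construct rules that amplify the noise on purpose, so that the nonzero Hankel singular values are inflated to $\sqrt{\sigma^2+\varepsilon^2}$. At every order with a gap, the bias then cancels from the reduced model, even for states far below the noise level.

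The lower bounds concern QuadBT, optimized over its nodes and weights. They do not apply to all estimators, and consistent subspace methods are known [9].

Section 2 specifies the algorithm and the noise. Section 3 proves the lower bounds and relates them to earlier work. Section 4 gives the discrete-time construction, and Section 5 concludes. An appendix after the references completes the proof of Proposition 3.1.

## 2 Balanced Truncation from Measured Data

Let $H(s)=\mathbf c^T(sI-A)^{-1}\mathbf b$ be a real, minimal, asymptotically stable system of order $n$, in continuous or discrete time. We take the realization to be balanced, so both Gramians equal $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. Set $\sigma_\ell=0$ for $\ell>n$.

The BT model $H_r$ keeps the leading $r$ states. It is asymptotically stable if $\sigma_r>\sigma_{r+1}$ [11]. For transfer functions, $\|\cdot\|_\infty$ is the supremum norm on the imaginary axis or the unit circle $\mathbb T$, as appropriate.

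QuadBT uses a left rule with nodes $\mu_k$ and weights $\phi_k^2$, and a right rule with nodes $\lambda_j$ and weights $\rho_j^2$. Here $\phi_k,\rho_j>0$, the nodes lie on the imaginary axis or on $\mathbb T$, and $\mu_k\ne\lambda_j$. A node may be repeated within one rule, with a new measurement each time.

We call a sequence of such pairs *convergent* if both quadrature Gramians converge to the true Gramians for every stable system. On $\mathbb T$ this is equivalent to

$$\sum_k\phi_k^2f(\mu_k)\to\int f,\qquad \sum_j\rho_j^2f(\lambda_j)\to\int f\qquad\text{for all continuous }f,\tag{1}$$

where $\int$ is the mean over $\mathbb T$. Indeed, the Gramian integrands in modal coordinates include all Poisson kernels, and these span a dense subspace. In particular, the largest weight tends to zero.

The samples are

$$h_k=H(\mu_k)+\varepsilon\xi_k,\qquad g_j=H(\lambda_j)+\varepsilon\eta_j,\qquad \varepsilon>0.$$

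Throughout, the errors are independent copies of a real or complex random variable $\xi$ that has no atoms and satisfies

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2=1,\qquad \mathbb E|\xi|^4<\infty .$$

We also allow the errors within one rule to form independent conjugate pairs, as they do in the real implementation of [4, §4.1]. "With high probability" means with probability tending to one along the sequence of rules. The notation $O_P$ denotes a bound in probability.

> **Algorithm 1** (QuadBT [4]).
>
> 1. Form $\hat{\mathbf h}=(\phi_kh_k)_k$, $\hat{\mathbf g}=(\rho_jg_j)_j$ and
> $$\hat{\mathbb L}_{kj}=-\phi_k\rho_j\frac{h_k-g_j}{\mu_k-\lambda_j},\qquad \hat{\mathbb M}_{kj}=-\phi_k\rho_j\frac{\mu_kh_k-\lambda_jg_j}{\mu_k-\lambda_j}.$$
> 2. Compute the singular values $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ of $\hat{\mathbb L}$. Let $Z$ and $Y$ contain the leading $r$ left and right singular vectors.
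> 3. With $S=Z^*\hat{\mathbb L}Y$ and $F=Z^*\hat{\mathbb M}Y$, return
> $$\hat H_r(s)=\hat{\mathbf g}^TY(sS-F)^{-1}Z^*\hat{\mathbf h}.$$

The output depends on $Z$ and $Y$ only through their ranges. In continuous time, either rule may also have a node at infinity, treated as in [4] with exact Markov parameters. Such a node adds the column $\rho_\infty\hat{\mathbf h}$ or the row $\phi_\infty\hat{\mathbf g}^T$ to $\hat{\mathbb L}$.

For finite nodes, write $\boldsymbol\phi(f)=(\phi_kf(\mu_k))_k$ and $\boldsymbol\rho(f)=(\rho_jf(\lambda_j))_j$. Let $\Lambda_L,\Lambda_R,D_\xi,D_\eta$ be the diagonal matrices of nodes and errors, and let $\mathbb L$ be the noise-free version of $\hat{\mathbb L}$. The definitions give

$$\hat{\mathbb L}=\mathbb L+\varepsilon(KD_\eta-D_\xi K),\qquad K_{kj}=\frac{\phi_k\rho_j}{\mu_k-\lambda_j},\tag{2}$$

$$\hat{\mathbb M}=\hat{\mathbb L}\Lambda_R-\hat{\mathbf h}\,\boldsymbol\rho(1)^T=\Lambda_L\hat{\mathbb L}-\boldsymbol\phi(1)\,\hat{\mathbf g}^T.\tag{3}$$

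## 3 Limits of Accuracy under Noise

### 3.1 Computing Hankel singular values from noisy data

For singular values, the two time domains are equivalent. Substitute $z=(1+s)/(1-s)$ and multiply each weight by $2/|1-s|^2$. This preserves convergence and the Hankel singular values, and changes $\hat{\mathbb L}$ only by diagonal unitary factors. The transformed system has a constant term, which cancels in $\hat{\mathbb L}$. A node at infinity has vanishing weight, and deleting its row or column cannot increase a singular value. We may therefore work on $\mathbb T$.

Let $\mathcal R_+$ consist of the rational functions without poles in $|z|\le1$ that vanish at $0$. Let $\mathcal R_-$ consist of those without poles in $|z|\ge1$ that vanish at $\infty$. Define

$$(u_1,\dots,u_n)=\mathbf c^T(zI-A)^{-1}\Sigma^{-1/2},\qquad (v_1,\dots,v_n)^T=\Sigma^{-1/2}z(I-zA)^{-1}\mathbf b .$$

Since the realization is balanced, the families $u_i\in\mathcal R_-$ and $v_i\in\mathcal R_+$ are orthonormal for $\langle f,g\rangle=\int f\bar g$. The factorization in [4, Prop. 3.1] reads

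$$\mathbb L=\sum_{i=1}^n\sigma_i\,\boldsymbol\phi(u_i)\,\boldsymbol\rho(v_i)^*.\tag{4}$$

Hence the singular values of $\mathbb L$ converge to the $\sigma_i$. Noise changes this for every choice of rules.

**Proposition 3.1.** *For any convergent rules, in either time domain, and any fixed $\ell\ge1$ and $\gamma>0$, with high probability*

$$\hat\sigma_\ell\ \ge\ \frac{\sigma_\ell+\sqrt{\sigma_\ell^2+\varepsilon^2}}{2}-\gamma.\tag{5}$$

*Proof.* We assume here that $\|K\|$ stays bounded. Appendix A removes this assumption.

We first show that convergence prevents $K$ from being small. Let $f$ be rational without poles on $\mathbb T$, and write $f[\mu,\lambda]$ for its divided difference. Since $\operatorname{Re}\frac{\mu}{\mu-\lambda}=\frac12$ for distinct points of $\mathbb T$,

$$\operatorname{Re}\frac{\mu\,\overline{f(\mu)}f(\lambda)}{\mu-\lambda}=\tfrac12|f(\mu)|^2-\operatorname{Re}\big(\overline{f(\mu)}\,\mu f[\mu,\lambda]\big).$$

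The right side is continuous on $\mathbb T^2$, so (1) applies in both variables. For $f=z^a$, the mean of $\mu f[\mu,\lambda]$ over $\lambda$ is $\mu^a$ if $a\ge1$ and zero if $a\le0$. Thus, for $u\in\mathcal R_-$ and $v\in\mathcal R_+$ of norm one,

$$\operatorname{Re}\,\boldsymbol\phi(u)^*K\boldsymbol\rho(zu)\to\tfrac12,\qquad \operatorname{Re}\,\boldsymbol\phi(v/z)^*K\boldsymbol\rho(v)\to-\tfrac12.\tag{6}$$

If $\ell>n$, extend the two orthonormal families within $\mathcal R_-$ and $\mathcal R_+$. For a unit vector $\mathbf x\in\mathbb C^\ell$, put $u=\sum x_iu_i$ and $v=\sum x_iv_i$. For $0\le\theta\le\pi/2$, define

$$\mathbf w=\cos\theta\,\boldsymbol\phi(u)+\sin\theta\,D_\xi\boldsymbol\phi(v/z),\qquad \mathbf y=\cos\theta\,\boldsymbol\rho(v)+\sin\theta\,D_\eta^*\boldsymbol\rho(zu).$$

By (2), $\mathbf w^*\hat{\mathbb L}\mathbf y$ is a sum of terms $\mathbf a^*DXD'\mathbf a'$, where

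$$X\in\{\mathbb L,K\},\qquad D\in\{I,D_\xi,D_\xi^*,D_\xi^*D_\xi\},$$

and $D'$ is formed in the same way from $\eta$. The deterministic vectors $\mathbf a,\mathbf a'$ have bounded norms, and their largest entries tend to zero.

Each entry of $D$ is dependent on at most one other, and $D$ is independent of $D'$. Therefore

$$\mathbb E\,|\mathbf a^*(D-\mathbb ED)XD'\mathbf a'|^2\le C\max_k|a_k|^2\;\mathbb E\|XD'\mathbf a'\|^2\to0 .$$

We may thus replace $D$ by its mean, and then do the same for $D'$. Only three terms remain. By (4) and (6), in probability,

$$\operatorname{Re}\,\mathbf w^*\hat{\mathbb L}\mathbf y\to\cos^2\theta\sum_{i\le\ell}\sigma_i|x_i|^2+\varepsilon\sin\theta\cos\theta .$$

The same variance estimate gives $\|\mathbf w\|^2\to1$ and $\|\mathbf y\|^2\to1$. All three quantities are Hermitian forms in $\mathbf x$, so the convergence is uniform over unit vectors.

With high probability, the vectors $\mathbf y$ therefore span an $\ell$-dimensional space on which

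$$\|\hat{\mathbb L}\mathbf y\|\ge(\sigma_\ell\cos^2\theta+\varepsilon\sin\theta\cos\theta-\gamma)\|\mathbf y\|.$$

Choosing the maximizing $\theta$ gives (5). ∎

**Remark 3.1.** Every computed singular value of fixed index is asymptotically at least $\varepsilon/2$. In particular, the computed version $2\sum_{\ell>r}\hat\sigma_\ell$ of the BT error bound tends to infinity in probability.

### 3.2 Rules that attain the bound

Start from a pair of *base rules* on $\mathbb T$ with $\nu$ nodes each. Repeat every node $q$ times and divide its weight by $q$. With $\Pi=I_\nu\otimes\mathbf 1_q/\sqrt q$, set

$$\Pi_L=[\,\Pi\;\;D_\xi\Pi\,],\qquad \Pi_R=[\,\Pi\;\;D_\eta^*\Pi\,].$$

Equations (2) and (3) give exactly

$$\hat{\mathbb L}=\Pi_L\mathcal L\Pi_R^*,\qquad \hat{\mathbb M}=\Pi_L\mathcal M\Pi_R^*,\qquad \hat{\mathbf h}=\Pi_L\mathbf h,\qquad \hat{\mathbf g}^T=\mathbf g^T\Pi_R^*.$$

The inner factors are deterministic and are formed from the base rules:

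$$\begin{gathered}\mathcal L=\begin{bmatrix}\mathbb L&\varepsilon K\\-\varepsilon K&0\end{bmatrix},\qquad \mathbf h=\begin{bmatrix}\boldsymbol\phi(H)\\\varepsilon\boldsymbol\phi(1)\end{bmatrix},\qquad \mathbf g=\begin{bmatrix}\boldsymbol\rho(H)\\\varepsilon\boldsymbol\rho(1)\end{bmatrix},\\[1mm] \mathcal M=\begin{bmatrix}\Lambda_L&0\\0&\Lambda_L\end{bmatrix}\mathcal L-\begin{bmatrix}\boldsymbol\phi(1)\\0\end{bmatrix}\mathbf g^T.\end{gathered}\tag{7}$$

The matrix $\Pi_L^*\Pi_L-I$ has at most $3\nu$ nonzero entries, each an average of $q$ centered variables. Its norm is therefore $O_P(\sqrt{\nu/q})$, and the same holds for $\Pi_R$. The isometric polar factors of $\Pi_L$ and $\Pi_R$ do not affect Algorithm 1. So if the quantities in (7) are bounded and $\nu/q\to0$, the algorithm in effect runs on (7) with a perturbation of size $O_P(\sqrt{\nu/q})$.

**Proposition 3.2.** *In either time domain, there are convergent rules such that, for every system, every $\varepsilon$ and every $\ell$,*

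$$\hat\sigma_\ell\to\tfrac12\Big(\sigma_\ell+\sqrt{\sigma_\ell^2+\varepsilon^2}\Big)\quad\text{in probability.}$$

*Proof.* Use the trapezoid base rules with nodes $\mu^m=-1$ and $\lambda^m=1$ and weights $1/m$, and take $q=m^2$. Mark their quantities with the subscript $0$. For $1\le a\le m$, partial fractions give

$$\frac1m\sum_{\lambda^m=1}\frac{\lambda^a}{\mu-\lambda}=\frac{\mu^{a-1}}{\mu^m-1}.$$

Consequently,

$$K_0\boldsymbol\rho_0(z^a)=\begin{cases}-\frac12\boldsymbol\phi_0(z^{a-1}),&1\le a\le m,\\[1mm] +\frac12\boldsymbol\phi_0(z^{a-1}),&1-m\le a\le0.\end{cases}\tag{8}$$

In particular, $2K_0$ is unitary. Hence $\mathcal L$ has the same singular values as

$$\begin{bmatrix}\tilde\Sigma&\frac\varepsilon2I\\\frac\varepsilon2I&0\end{bmatrix},$$

where $\tilde\Sigma$ holds the singular values $\tilde\sigma_\ell$ of $\mathbb L_0$. This matrix has singular values $\frac12(\sqrt{\tilde\sigma_\ell^2+\varepsilon^2}\pm\tilde\sigma_\ell)$. The leading $m$ carry the plus sign, and $\tilde\sigma_\ell\to\sigma_\ell$.

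For continuous time, rotate all nodes so that they avoid $z=-1$ and map them back to the imaginary axis. The rotation only multiplies $K_0$ by a unimodular constant. ∎

### 3.3 The reduced model in continuous time

Wrong singular values need not imply a wrong model, as §4 will show. In continuous time, however, an algebraic constraint ties the two together.

**Proposition 3.3.** *Apply continuous-time QuadBT to arbitrary data. Suppose that $\hat\sigma_r>0$ and that $sS-F$ is invertible on the imaginary axis. Then there are imaginary numbers $\mu_k',\lambda_j'$ and complex numbers $\phi_k',\rho_j'$ such that*

$$\Big[-\phi_k'\rho_j'\,\hat H_r[\mu_k',\lambda_j']\Big]_{k,j=1}^r\tag{9}$$

*has singular values $\hat\sigma_1,\dots,\hat\sigma_r$.*

*Proof.* Put $\mathbf h'=Z^*\hat{\mathbf h}$ and $\mathbf g'^T=\hat{\mathbf g}^TY$. Since $Z^*\hat{\mathbb L}=SY^*$ and $\hat{\mathbb L}Y=ZS$, equation (3) gives

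$$F=S\Lambda_R'-\mathbf h'\mathbf p_R^T=\Lambda_L'S-\mathbf p_L\mathbf g'^T\tag{10}$$

for some vectors $\mathbf p_L,\mathbf p_R$. The matrices $\Lambda_R'=Y^*\Lambda_RY$ and $\Lambda_L'=Z^*\Lambda_LZ$ are skew-Hermitian.

This form persists with a right node at infinity. Give that node zero entries in $\Lambda_R$ and $\boldsymbol\rho(1)$. The first identity in (3) then fails only in its column. The corresponding row of $Y$ is $\rho_\infty\mathbf k^*$, where $\mathbf k=S^{-1}\mathbf h'$. So, for some vector $\mathbf x$, the extra term in $F$ is

$$S\mathbf x\mathbf k^*=S(\mathbf x\mathbf k^*-\mathbf k\mathbf x^*)+\mathbf h'\mathbf x^*.$$

This can be absorbed in (10) with $\Lambda_R'$ still skew-Hermitian. A left node at infinity is treated symmetrically.

Choose orthonormal eigenbases with $\Lambda_R'\mathbf y_j=\lambda_j'\mathbf y_j$ and $\mathbf w_k^*\Lambda_L'=\mu_k'\mathbf w_k^*$. Set $\rho_j'=\mathbf p_R^T\mathbf y_j$ and $\phi_k'=\mathbf w_k^*\mathbf p_L$. By (10),

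$$\mathbf y_j=\rho_j'(\lambda_j'S-F)^{-1}\mathbf h',\qquad \mathbf w_k^*=\phi_k'\,\mathbf g'^T(\mu_k'S-F)^{-1}.$$

The resolvent identity now shows that $\mathbf w_k^*S\mathbf y_j$ is the $(k,j)$ entry of (9). ∎

A model that is nearly of first order thus forces $\hat\sigma_2\ll\hat\sigma_1$, whereas Proposition 3.1 keeps $\hat\sigma_2$ away from zero. To use this, consider the second-order systems

$$G_\delta(s)=\frac2{s+1}+\frac{2\delta}{3s+1},\qquad 0<\delta\le\frac1{20}.$$

They have $\sigma_1\le1+\delta$, and BT of order two returns them exactly.

**Proposition 3.4.** *Apply continuous-time QuadBT with $r=2$ and any convergent rules.*

*(a) Let $R\ge\varepsilon$, and sample $G_\delta$ with $\delta=\varepsilon/(20R)$. With high probability, at least one of the following holds:*

$$\hat\sigma_1>R,\qquad\qquad \|\hat H_2-G_\delta\|_\infty>\frac{\varepsilon}{2000R}.$$

*(b) Suppose that, for every $\delta\in(0,1/20]$, sampling $G_\delta$ gives $\|\hat H_2-G_\delta\|_\infty\to0$ in probability. Then $\hat\sigma_1/\hat\sigma_2\to\infty$ in probability for every system.*

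*Proof.* We first prove that, for arbitrary data with $\hat\sigma_2>0$,

$$\|\hat H_2-G_\delta\|_\infty\le\delta/100\quad\Longrightarrow\quad\hat\sigma_2\le5\delta\,\hat\sigma_1.\tag{11}$$

In the variable $x=(1-s)/(1+s)$,

$$G_\delta=1+x+\delta\,\frac{1+x}{2-x},\qquad \hat H_2=\frac{\psi(x)}{\chi(x)}.$$

Here $\deg\psi\le2$, and $\chi=\chi_0+\chi_1x+\chi_2x^2$ is $\det((1-x)S-(1+x)F)$, scaled to have norm one in $L^2(\mathbb T)$.

Under the hypothesis of (11), $\chi G_\delta-\psi$ has $L^2$ norm at most $\delta/100$. Its Taylor coefficients of degrees three and four are $\chi_2+\frac{3\delta}{16}\chi(2)$ and $\frac{3\delta}{32}\chi(2)$. Hence $|\chi(2)|<0.11$ and $|\chi_2|<0.002$. The decomposition

$$(\chi_0,\chi_1,\chi_2)=\chi_1(-2,1,0)+\chi_2(-4,0,1)+(\chi(2),0,0)$$

then gives $|\chi_1|>0.39$. It follows that

$$\chi(x)=\chi(2)+(x-2)\big(\chi_1+\chi_2(x+2)\big)$$

has no zero in $|x|\le3/2$. In particular, Proposition 3.3 applies.

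We use the rational Bernstein inequality [7]. If the poles $a_i$ of a rational function $f$ all lie outside the closed unit disc, then on $\mathbb T$

$$|f'|\le\|f\|_\infty\sum_i\frac{|a_i|+1}{|a_i|-1}.$$

Poles are counted with multiplicity, and a pole at infinity contributes $1$.

The function $f=\hat H_2-G_\delta$ has at most four poles, all in $|x|>3/2$. So $|f'|\le\delta/5$ on $\mathbb T$, and hence on the closed disc. Since $|dG_\delta/dx-1|\le3\delta$ there, we obtain

$$|d\hat H_2/dx-1|\le4\delta\qquad\text{for }|x|\le1 .$$

The disc is convex, so divided differences in $x$ obey the same bound. The divided difference of $x(s)$ is $-2/((1+\mu)(1+\lambda))$. The matrix (9) therefore has entries $a_ka_j'(1+\theta_{kj})$ with $|\theta_{kj}|\le4\delta$. Its Frobenius distance from the rank-one matrix $\mathbf a\mathbf a'^T$ is at most $4\delta\|\mathbf a\|\|\mathbf a'\|$. Thus

$$\frac{\hat\sigma_2}{\hat\sigma_1}\le\frac{4\delta}{1-4\delta}\le5\delta,$$

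which proves (11).

If both alternatives in (a) fail, (11) gives $\hat\sigma_2\le\varepsilon/4$. By Proposition 3.1, the probability of this tends to zero.

For (b), sample an arbitrary system $H$ and $G_\delta$ with the same errors. The two matrices $\hat{\mathbb L}$ eventually differ in norm by at most $C=\sigma_1(H)+2$. For $G_\delta$, with high probability, $\hat\sigma_2\ge\varepsilon/4$ and $\hat\sigma_1\ge\hat\sigma_2/(5\delta)$. For $H$ it follows that, with high probability,

$$\frac{\hat\sigma_1}{\hat\sigma_2}\ge\frac{1/(5\delta)-4C/\varepsilon}{1+4C/\varepsilon}.$$

Since $\delta$ is arbitrary, the ratio diverges. ∎

For example, take $\varepsilon\le2$ and $R=2$. Either a singular value that is at most $1.05$ is reported as larger than $2$, or the model error exceeds $\varepsilon/4000$. In the exceptional case of (b), $\hat{\mathbb L}$ is dominated by a single diverging singular value that comes from the noise.

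### 3.4 Connections to other analyses of noisy data

The influence of noise and of the left/right partition on Loewner models was studied numerically in [5, 6]. Embree and Ionita [3] and Zhang, Gosea and Antoulas [15] analyze the sensitivity of the poles. Drmač and Peherstorfer [2] prove that the error of the untruncated interpolant is at most linear in the noise level, under a smallness condition. The splitting (2) is of the kind they use. Propositions 3.1 and 3.4 are lower bounds that hold over all convergent rules and do not require small noise.

Inflation of singular values is familiar for low-rank signals in random noise. Benaych-Georges and Nadakuditi [1] locate the inflated values through a resolvent equation when the signal vectors are in generic position relative to the noise. That hypothesis is not available for (2), whose signal vectors are fixed and whose noise has only one random variable per row and column. We borrow the resolvent approach in §4, where the spectral distribution of the noise becomes something to design.

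## 4 A Consistent Rule for Discrete-time Systems

Proposition 3.3 rests on the fact that a compression of a skew-Hermitian matrix is skew-Hermitian. On the circle the node matrices are unitary, and their compressions need not be. This leaves room for a correct model with incorrect singular values.

### 4.1 Nodes and weights

Let $m$ be large and even, $q=\lceil e^{\sqrt m}\rceil$ and $\tau=1/q$. For $k=1,\dots,m$, set

$$t_k=\cos\frac{k\pi}{m+1},\qquad p_k=\sqrt{\frac2{m+1}}\,\sin\frac{k\pi}{m+1}.$$

The $t_k$ and $p_k^2$ are the nodes and normalized weights of the Gauss–Chebyshev rule of the second kind. For every $\zeta$ with $\zeta^{2m}=1$ and every $k$, introduce two nodes:

- a *main node* $\zeta e^{\mathrm i\tau t_k}$ with weight $p_k^2/m$;
- a *companion* $\zeta e^{\mathrm i(\tau+\tau^2)t_k}$ with weight $m\tau^4t_k^4/p_k^2$.

If $\zeta^m=-1$, the main node belongs to the left rule and its companion to the right rule. If $\zeta^m=1$, the roles are reversed. Finally, repeat these base rules $q$ times as in §3.2.

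The resulting rules are convergent and symmetric under conjugation, and they use $N=4m^2q$ samples. The companions contribute negligibly to the Gramians. Their purpose is to insert entries of modulus about $|t_k|$ into $K$.

**Proposition 4.1.** *Apply discrete-time QuadBT with these rules. For every system, every $\varepsilon>0$ and every $r\le n$ with $\sigma_r>\sigma_{r+1}$, the model is asymptotically stable with high probability, and*

$$\|\hat H_r-H_r\|_\infty=O_P\big(N^{-1/2}\log^4N\big).$$

*Moreover, $\hat\sigma_i=\sqrt{\sigma_i^2+\varepsilon^2}+O_P(N^{-1/2}\log^4N)$ for $i\le n$. The constants may depend on the system and the noise.*

### 4.2 Proof of Proposition 4.1

We analyze the deterministic quantities (7). Write $\approx$ for equality up to $O(q^{-1/2})$ in norm. This absorbs all errors of size $\tau m^C$ or $e^{-cm}$.

**The Cauchy matrix.** List main nodes before companions. Let $T=\operatorname{diag}(t_k)$, and let $\Delta_L,\Delta_R$ be the diagonal node matrices of the trapezoid rules in §3.2.

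The entry of $K$ joining a main node to its companion is $\pm\mathrm i\bar\zeta t_k+O(\tau)$, with the plus sign when the main node is on the left. Every other entry involving a companion has numerator $O(\tau^2m^C)$ and a denominator of modulus at least $c\tau/m^2$. Thus

$$K\approx\begin{bmatrix}K_0\otimes\mathbf p\mathbf p^T&\mathrm i\Delta_L^*\otimes T\\-\mathrm i\Delta_R^*\otimes T&0\end{bmatrix},\qquad \Lambda_L\approx\begin{bmatrix}\Delta_L\otimes I&0\\0&\Delta_R\otimes I\end{bmatrix}.$$

From now on, $K$ and $\Lambda_L$ denote these right-hand sides.

For $\alpha=(\alpha',\alpha'')\in\mathbb C^m\times\mathbb C^m$, define

$$\mathsf L(f,\alpha)=\begin{bmatrix}\boldsymbol\phi_0(f)\otimes\alpha'\\\boldsymbol\rho_0(f)\otimes\alpha''\end{bmatrix},\qquad \mathsf R(f,\alpha)=\begin{bmatrix}\boldsymbol\rho_0(f)\otimes\alpha'\\\boldsymbol\phi_0(f)\otimes\alpha''\end{bmatrix},$$

and put

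$$\mathbf e=\begin{bmatrix}\mathbf p\\0\end{bmatrix},\qquad J=\begin{bmatrix}\frac12\mathbf p\mathbf p^T&\mathrm iT\\-\mathrm iT&0\end{bmatrix}=J^*.$$

Let $f,g$ be fixed rational functions without poles on $\mathbb T$, and let $\alpha,\beta$ be bounded. Then $\boldsymbol\phi(f)\approx\mathsf L(f,\mathbf e)$, $\boldsymbol\rho(f)\approx\mathsf R(f,\mathbf e)$ and $\Lambda_L\mathsf L(f,\alpha)=\mathsf L(zf,\alpha)$. Since the trapezoid rule converges geometrically,

$$\mathsf L(f,\alpha)^*\mathsf L(g,\beta)\approx\mathsf R(f,\alpha)^*\mathsf R(g,\beta)\approx\langle g,f\rangle\,\alpha^*\beta .$$

By (8), $K\mathsf R(z^a,\alpha)$ equals $-\mathsf L(z^{a-1},\bar J\alpha)$ for $1\le a\le m$, and $\mathsf L(z^{a-1},J\alpha)$ for $1-m\le a\le0$. Over either range of $a$, the isometries $\mathsf R(z^a,\cdot)$ decompose the whole space orthogonally, as do the $\mathsf L(z^{a-1},\cdot)$. Hence $\|K\|=\|J\|$, and the action of $K^*$ is determined as well. Truncating Laurent series gives, for $u\in\mathcal R_-$ and $v\in\mathcal R_+$,

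$$\begin{aligned}K\mathsf R(zu,\alpha)&\approx\mathsf L(u,J\alpha),& K^*\mathsf L(u,\alpha)&\approx\mathsf R(zu,J\alpha),\\ K\mathsf R(v,\alpha)&\approx-\mathsf L(v/z,\bar J\alpha),\qquad& K^*\mathsf L(v/z,\alpha)&\approx-\mathsf R(v,\bar J\alpha).\end{aligned}\tag{12}$$

**The resolvent of $J$.** Write $J=J_0+\frac12\mathbf e\mathbf e^T$ and $x=(\theta+\theta^{-1})/2$ with $0<|\theta|<1$. The classical formula for the Gauss–Chebyshev rule gives

$$f_m(x):=\mathbf e^T(xI-J_0)^{-1}\mathbf e=\sum_k\frac{p_k^2}{x-t_k}=2\theta\,\frac{1-\theta^{2m}}{1-\theta^{2m+2}}.$$

An eigenvalue $x>1$ of $J$ would require $f_m(x)=2$, which is impossible. Also $J\succeq J_0\succeq-I$. Hence $\|K\|=\|J\|\le1$. Furthermore,

$$\mathbf e^T(xI-J)^{-1}\mathbf e=\frac{f_m}{1-f_m/2}\ \longrightarrow\ \frac{2\theta}{1-\theta}\tag{13}$$

geometrically in $m$ and locally uniformly off $[-1,1]$. For $x>1$, the odd and even parts of this limit are $1/\sqrt{x^2-1}$ and $x/\sqrt{x^2-1}-1$. The first is the Cauchy transform of the arcsine law, which is the reason for our choice of $t_k$ and $p_k$.

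For $i\le n$, define

$$s_i=\sqrt{\sigma_i^2+\varepsilon^2},\qquad \alpha_i=s_i(s_i^2I-\varepsilon^2J^2)^{-1}\mathbf e,\qquad \beta_i=\varepsilon J(s_i^2I-\varepsilon^2J^2)^{-1}\mathbf e .$$

These vectors are bounded. The definitions and the odd and even parts of (13) at $x=s_i/\varepsilon$ give

$$s_i\alpha_i-\varepsilon J\beta_i=\mathbf e,\qquad s_i\beta_i=\varepsilon J\alpha_i,\qquad \mathbf e^T\alpha_i\approx\frac1{\sigma_i},\qquad \varepsilon\,\mathbf e^T\beta_i\approx\frac{s_i}{\sigma_i}-1.\tag{14}$$

All inner products among $\mathbf e$, the $\alpha_i$ and the $\beta_i$ are real. From (14),

$$s_j\alpha_i^*\alpha_j-s_i\beta_i^*\beta_j=\mathbf e^T\alpha_i .$$

Combining this with the equation obtained by exchanging $i$ and $j$ yields, for $s_i\ne s_j$,

$$\alpha_i^*\alpha_j\approx\frac{s_i/\sigma_j-s_j/\sigma_i}{s_i^2-s_j^2},\qquad \beta_i^*\beta_j\approx\frac{s_j/\sigma_j-s_i/\sigma_i}{s_i^2-s_j^2}.$$

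Since $s_i^2-s_j^2=\sigma_i^2-\sigma_j^2$, we obtain the cancellation on which the result rests:

$$\sigma_i\,\alpha_i^*\alpha_j+\sigma_j\,\beta_i^*\beta_j\approx\frac{s_i}{\sigma_i\sigma_j}.\tag{15}$$

When $s_i=s_j$, the divided differences become derivatives. These also converge geometrically, by (13) and Cauchy's estimate. So (15) holds for all $i,j$.

**The singular vectors.** Set

$$\mathbf w_i=\begin{bmatrix}\mathsf L(u_i,\alpha_i)\\\mathsf L(v_i/z,\bar\beta_i)\end{bmatrix},\qquad \mathbf y_i=\begin{bmatrix}\mathsf R(v_i,\bar\alpha_i)\\\mathsf R(zu_i,\beta_i)\end{bmatrix}.$$

Equations (4), (12) and (14) give

$$\mathcal L\mathbf y_i\approx\begin{bmatrix}\mathsf L(u_i,\mathbf e+\varepsilon J\beta_i)\\\mathsf L(v_i/z,\varepsilon\bar J\bar\alpha_i)\end{bmatrix}=s_i\mathbf w_i,\qquad \mathcal L^*\mathbf w_i\approx\begin{bmatrix}\mathsf R(v_i,\mathbf e+\varepsilon\bar J\bar\beta_i)\\\mathsf R(zu_i,\varepsilon J\alpha_i)\end{bmatrix}=s_i\mathbf y_i .$$

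By orthonormality of the $u_i$ and $v_i$, and by (15),

$$\mathbf w_i^*\mathbf w_j\approx\mathbf y_i^*\mathbf y_j\approx\delta_{ij}\,s_i/\sigma_i^3 .$$

Thus $\mathcal L$ has $n$ singular values $\approx s_1,\dots,s_n$, counted with multiplicity. It is also the sum of a matrix of rank at most $n$ and a matrix of norm at most $\varepsilon<s_n$. These $n$ singular values are therefore the leading ones.

By §3.2, the actual data amount to a perturbation of size

$$O_P(m/\sqrt q)=O_P(N^{-1/2}\log^4N).$$

This proves the assertion about $\hat\sigma_i$.

The gap after the $r$th singular value is bounded below. Wedin's theorem [14] bounds the angles between exact and approximate singular subspaces by a constant times the residual divided by this gap. Hence the leading subspaces have bases within $O_P(N^{-1/2}\log^4N)$ of $\mathbf w_1,\dots,\mathbf w_r$ and $\mathbf y_1,\dots,\mathbf y_r$. We may use these bases in Step 3 of Algorithm 1.

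**The reduced matrices.** The definitions of $u_i$ and $v_i$ give, on $\mathbb T$,

$$H=\sum_i\sqrt{\sigma_i}\,b_iu_i=\sum_j\sqrt{\sigma_j}\,c_j\bar v_j,$$

$$zu_j=\frac{c_j}{\sqrt{\sigma_j}}+\sum_i\sqrt{\frac{\sigma_i}{\sigma_j}}\,A_{ij}u_i,\qquad \frac{v_i}z=\frac{b_i}{\sqrt{\sigma_i}}+\sum_j\sqrt{\frac{\sigma_j}{\sigma_i}}\,A_{ij}v_j .$$

Put $d_i=s_i\sigma_i^{-3/2}$. We already have $\mathbf w_i^*\mathcal L\mathbf y_j\approx\delta_{ij}d_i^2$. By (14),

$$\mathbf w_i^*\mathbf h\approx\frac{b_i}{\sqrt{\sigma_i}}\big(\sigma_i\mathbf e^T\alpha_i+\varepsilon\mathbf e^T\beta_i\big)\approx d_ib_i,\qquad \mathbf g^T\mathbf y_j\approx\frac{c_j}{\sqrt{\sigma_j}}\big(\sigma_j\mathbf e^T\alpha_j+\varepsilon\mathbf e^T\beta_j\big)\approx c_jd_j .$$

Since $\langle1,u_i\rangle=0$, the rank-one term of $\mathcal M$ contributes negligibly. By (15),

$$\begin{aligned}\mathbf w_i^*\mathcal M\mathbf y_j&\approx s_j\big(\langle zu_j,u_i\rangle\,\alpha_i^*\alpha_j+\langle v_j,v_i/z\rangle\,\beta_i^*\beta_j\big)\\&=\frac{s_jA_{ij}}{\sqrt{\sigma_i\sigma_j}}\big(\sigma_i\alpha_i^*\alpha_j+\sigma_j\beta_i^*\beta_j\big)\approx d_iA_{ij}d_j .\end{aligned}$$

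After scaling on both sides by $\operatorname{diag}(d_i)^{-1}$, the computed realization is within $O_P(N^{-1/2}\log^4N)$ of the truncated balanced realization. That realization is asymptotically stable. Near it, stability persists and the transfer function is a Lipschitz function of the entries in the norm $\|\cdot\|_\infty$. ∎

**Remark 4.1.** The exponent $1/2$ cannot be improved by any method. For $H(z)=\sigma/z$ and circular Gaussian noise, $N$ samples on $\mathbb T$ are equivalent to $N$ Gaussian observations of the unknown mean $\sigma$.

**Remark 4.2.** Repetition alone does not give consistency. For the rules of Proposition 3.2, the same vectors work with

$$J=\tfrac12,\qquad \mathbf e=1,\qquad s_i=\tfrac12\Big(\sigma_i+\sqrt{\sigma_i^2+\varepsilon^2}\Big),\qquad \alpha_i=\frac1{\sigma_i},\qquad \beta_i=\frac{\varepsilon}{2s_i\sigma_i}.$$

If $\sigma_1>\sigma_2$, substituting these values into the projected matrices gives $\hat H_1\to\sqrt{1+\varepsilon^2/\sigma_1^2}\;H_1$. So these rules give the best possible singular values and a wrong gain.

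**Remark 4.3.** A continuous-time system can be treated by mapping it to the circle and subtracting the weighted mean of the samples. This mean estimates the constant term within $O_P(q^{-1/2})$. The remaining constant leaves $\hat{\mathbb L}$ unchanged and perturbs $\hat{\mathbb M}$, $\hat{\mathbf h}$ and $\hat{\mathbf g}$ by the same order. After the mean is added back, the model converges to the discrete-time BT of the transformed system. For $r=n$ this recovers $H$, including every $G_\delta$. For $r<n$ it generally differs from continuous-time BT.

## 5 Conclusion

With exact data, all convergent rules lead QuadBT to the same limit. With noisy data, the limit depends on how the two sets of nodes lie relative to each other. We have found the least possible inflation of the singular values, shown that it obstructs the continuous-time model, and shown that in discrete time its effect on the model can be cancelled completely.

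The rules of §4 establish what the unmodified algorithm can achieve. They are not proposed for practice, where repeated measurements could simply be averaged first. In continuous time, we have not excluded consistency for the degenerate rules of Proposition 3.4(b), or for models of order higher than that of the system. Multiple inputs and outputs, derivative samples and frequency-dependent noise levels also remain to be treated.

## Appendix A: Proof of Proposition 3.1 without a bound on $K$

We first show that if a block $K'$ of $K$ has $\|K'\|\to\infty$, then the corresponding block of $\hat{\mathbb L}$ diverges in norm, in probability.

Choose a deterministic unit vector $\mathbf x$ such that $\mathbf a=K'\mathbf x$ has norm $\|K'\|$. With $D_\xi$ and $D_\eta$ restricted to the block,

$$\|(K'D_\eta-D_\xi K')\mathbf x\|^2\ge\sum_{a_k\ne0}|a_k|^2\,|\xi_k-\kappa_k|^2,$$

where the $\kappa_k$ depend only on $\eta$. Since $\xi$ has no atoms,

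$$\varpi(t):=\sup_{\kappa\in\mathbb C}\mathbb P(|\xi-\kappa|\le t)\to0\qquad\text{as }t\to0.$$

By Markov's inequality, the probability that the indices with $|\xi_k-\kappa_k|\le t$ carry more than half of $\|\mathbf a\|^2$ is at most $2\varpi(t)$. Otherwise the noise block has norm at least $\varepsilon t\|K'\|/\sqrt2$. Since $t$ is arbitrary and $\mathbb L$ is bounded, the claim follows.

Now suppose that, along a subsequence, (5) fails with probability bounded away from zero. Divide $\mathbb T$ into $d$ equal half-open arcs, where $d$ is fixed below. Let $I_a$ be the union of arcs $a$ and $a+1$, taken cyclically, and let $K^{(a)}$ be the block of $K$ whose left and right nodes lie in $I_a$. After passing to a further subsequence, each $\|K^{(a)}\|$ is bounded or tends to infinity.

*Case 1: at least $5\ell$ of these norms diverge.* Each $I_a$ is at positive distance from all but four of the others. We can therefore select $\ell$ mutually separated sets $I_a$ with diverging norms. In the corresponding submatrix of $\hat{\mathbb L}$, the $\ell$ diagonal blocks diverge in probability. The other blocks have bounded expected squared Frobenius norms, because their denominators are bounded below and the total weights are bounded. Hence $\hat\sigma_\ell\to\infty$ in probability, a contradiction.

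*Case 2: fewer than $5\ell$ diverge.* Remove the corresponding sets $I_a$ and call the remainder $\Omega$. Its normalized measure is at least $1-10\ell/d$.

The restriction of $K$ to nodes in $\Omega$ is bounded. Indeed, it consists of at most $d^2$ blocks, each of which either lies inside a bounded $K^{(a)}$ or joins two separated arcs.

Apply the argument of §3.1 to the corresponding submatrix of $\hat{\mathbb L}$. The random fluctuations vanish as before. The deterministic limits are now integrals over $\Omega$ or $\Omega^2$ of the same bounded continuous functions. They therefore change by at most $C/d$, where $C$ depends only on $\ell$, $\varepsilon$, the system and the chosen functions $u_i,v_i$. In particular, $C$ does not depend on the bound for $K$.

If $d$ was chosen large enough, the submatrix satisfies (5) with high probability. So does $\hat{\mathbb L}$, which is again a contradiction. ∎
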